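\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\gX}{\mathcal{X}}
\newcommand{\gA}{\mathcal{A}}
\newcommand{\sR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prop}{\mathsf{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{thm}{Theorem}
\newtheorem{defn}[thm]{Definition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{remark}{Remark}

\title{Growth Clipping: An Approach to Optimal Confidence under Heavy-Tailed Noise through the Learning Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Meta-Regularization algorithms of Xie, Jin, Lin and Zhang are run with a safeguard called \textit{growth clipping}: one step may divide the learning rate by at most $\kappa=2$.
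We ask what this safeguard does, and show that on a bounded domain it controls the tail of the optimization error under heavy-tailed noise.
For convex problems whose gradients have $p$-th moment at most $\sigma^p$, $1<p\le 2$, the worst-case error at confidence $1-\delta$ grows like $\exp\big((1+o(1))\sqrt{(2/p)\ln\kappa\,\ln(1/\delta)}\big)$, more slowly than any power of $1/\delta$.
We then let an order statistic of the gradient norms set the permitted drop.
With rank parameter $n$, the error after $T$ steps is $O\big(\sigma (n/T)^{1-1/p}\delta^{-1/(pn)}\big)$ for all $p$, $\sigma$ and $\delta$ at once.
These bounds form the exact frontier of adaptation to unknown noise: in the worst case over $\sigma$, every optimization method is dominated, up to a constant, by a single value of $n$.
Taking $n\approx\ln(1/\delta)$ gives the minimax rate with no extra logarithm and no knowledge of $\sigma$, $p$ or $T$.
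No gradient is clipped, normalized or discarded.
\end{abstract}

\section{Introduction}
An adaptive learning rate spares the user from guessing the size of the gradients.
It also creates a risk, since one very large stochastic gradient can push the learning rate so low that the remaining iterations achieve little.
Under heavy-tailed noise, the error of AdaGrad at confidence $1-\delta$ can grow like a power of $1/\delta$ \cite{chezhegov}.

The literature offers two main ways to minimize a convex function under such noise.
The first is to clip the gradients \cite{nazin,gorbunov,liuzhou,carmon}.
This gives a logarithmic dependence on $1/\delta$, but the clipping level is computed from the noise level $\sigma$ and the tail index $p$.
The second is to run AdaGrad unchanged on a bounded domain \cite{liu}.
This needs neither $\sigma$ nor $p$, but the guarantee holds in expectation.

In this paper we study a third device.
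Xie, Jin, Lin and Zhang \cite{xie} choose the learning rate by solving a maxmin problem in which a $\varphi$-divergence penalizes its change.
In their experiments they also forbid the learning rate to fall below half of its previous value, and call this \textit{growth clipping}.
It is introduced for numerical stability and appears in none of their convergence theorems.
We ask what growth clipping provably achieves, and how the limit on the growth should be chosen.

A large gradient does two kinds of damage: it displaces the iterate, and it lowers all later learning rates.
Projection onto a bounded domain limits the first, and growth clipping limits the second.
It turns out that the two together are enough for optimal confidence.
Our main contributions are the following.
\begin{itemize}
\item We determine the tail produced by clipping at a fixed ratio. It is log-normal, and we find the exact constant in the exponent (Theorems \ref{thm-ratio} and \ref{thm-sharp}). No method that adapts equally well to the noise level has a lighter order of tail (Corollary \ref{cor-lognormal}).
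\item We introduce clipping by rank. To our knowledge, it yields the first minimax optimal high-probability bound for heavy-tailed convex optimization with both $\sigma$ and $p$ unknown. It also adapts to smoothness, and its diagonal version pays no logarithm of the dimension (Corollaries \ref{cor-minimax} and \ref{cor-diag}).
\item We show that the accuracy of any method at one noise level limits its confidence at lower noise levels, and that clipping by rank attains this limit (Theorems \ref{thm-upper} and \ref{thm-lower}). This characterizes, up to a constant, all tail guarantees available when the noise level is unknown (Theorem \ref{thm-frontier}).
\end{itemize}
The paper is theoretical, and all upper bounds assume a domain of known diameter.

\section{Related Work}
AdaGrad \cite{duchi,mcmahan} and WNGrad \cite{wu} lower the learning rate according to the gradients received, and Meta-Regularization \cite{xie} generates rules of this kind from a divergence.
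The method of \cite{ene} uses the movement of the iterates instead, which bounds the ratio of consecutive learning rates.

Under a $p$-th moment condition, the optimal expected error is of order $T^{-(1-1/p)}$ \cite{ny}.
It is attained by projected SGD \cite{fatkhullin} and, without knowledge of the noise, by AdaGrad \cite{liu}.
High-probability bounds have been obtained by truncating or clipping gradients at a level that depends on the noise \cite{nazin,gorbunov,liuzhou}.
The same remedy is applied to AdaGrad in \cite{chezhegov}.
For nonconvex problems, normalization \cite{hubler} and varying batch sizes \cite{boost} remove some of this tuning.
Those results concern the gradient norm.

Carmon and Hinder \cite{carmon} give the minimax error quantiles for $p=2$ and study the price of not knowing the problem parameters; see also \cite{kreisler}.
They show that this price is polynomial when the distance to the optimum and the gradient moment are both unknown.
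This is why we take the diameter as given.

Van Erven, Sachs, Koolen and Kot{\l}owski \cite{vanerven} bound the regret on all but $k$ rounds by discarding gradients that are large compared with a running order statistic.
Our Lemma \ref{lemma-robust} is a bound of their type in which no round is discarded.
For a constant rank, their filter appears to offer another route to our upper bound, although we have not seen it used under moment conditions.
Our accounting of gradients that exceed the order statistic extends the running maximum argument of Cutkosky \cite{cutkosky}.

Our lower bounds build on an idea of Devroye, Lerasle, Lugosi and Oliveira \cite{devroye}.
By comparing Poisson laws, they showed that no estimator of a mean is sub-Gaussian at all confidence levels when the variance is unknown.
We use a comparison of the same kind to find which tails remain possible in optimization.
The resulting bounds have the shape familiar from the median of means with a fixed number of blocks.

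\section{Problem Formulation}
We write $\|\cdot\|$ for the Euclidean norm and $a_+=\max\{a,0\}$.
The learning rate is $\alpha_t$, and $\beta_t=1/\alpha_t$.
Throughout, $p\in(1,2]$ and $q=1-1/p$.
The domain $\gX\subset\sR^d$ is compact and convex, with diameter $1$.
A domain of diameter $D$ is handled in the variable $x/D$, which multiplies gradient bounds by $D$ and smoothness constants by $D^2$.

\begin{defn}[admissible divergence]\label{def-phi}
A differentiable convex function $\varphi:(0,\infty)\to\sR$ with $\varphi(1)=\varphi'(1)=0$ is admissible if, for some $\gamma,l>0$,
\[
\varphi'(z)\ge\gamma(z-1)\quad(1\le z\le2),\qquad \varphi'(z)\le l\,z(z-1)\quad(z\ge1).
\]
\end{defn}

\begin{remark}
This is weaker than the strong convexity and smoothness assumed in \cite{xie}.
It holds for the KL, reverse KL, Hellinger and $\chi^2$ divergences of their experiments, where $\varphi'(z)$ is $\ln z$, $1-1/z$, $1-z^{-1/2}$ and $2(z-1)$, respectively.
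\end{remark}

We fix an admissible $\varphi$.
The letter $C$ denotes a constant that depends only on $\gamma$ and $l$ and may change from line to line.

In the online learning setting, continuous convex functions $f_0,f_1,\ldots$ on $\gX$ are fixed in advance.
At step $t$ the learner plays $x_t$ and receives a random vector $g_t$.
Let $\E_t$ denote expectation given everything that precedes $g_t$.
We assume $h_t:=\E_tg_t\in\partial f_t(x_t)$, put $\xi_t=g_t-h_t$, and use one of the conditions
\begin{align}
\E_t\|g_t\|^p&\le\sigma^p\quad\text{for all }t,\label{raw}\\
\E_t\|\xi_t\|^p&\le\tau^p\quad\text{for all }t,\label{central}
\end{align}
where $\sigma,\tau>0$.
Condition (\ref{raw}) implies $\|h_t\|\le\sigma$, and it implies (\ref{central}) with $\tau=2\sigma$.
If $u$ minimizes $\sum_{t<T}f_t$ over $\gX$, the regret satisfies
\begin{equation}\label{regret}
R(T):=\sum_{t=0}^{T-1}\big(f_t(x_t)-f_t(u)\big)\le\widetilde R(T,u):=\sum_{t=0}^{T-1}\langle h_t,x_t-u\rangle .
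\end{equation}

In the stochastic setting, $f_t=F$ for all $t$.
A \emph{method} is any randomized procedure that receives $T$ gradients and returns $\hat x\in\gX$.
Its error is $F(\hat x)-F^*$, where $F^*=\min_\gX F$.
Our algorithms return the average of $x_0,\ldots,x_{T-1}$.
Their error is therefore at most $R(T)/T$, which is at most $\sigma$ under (\ref{raw}).

\begin{defn}[error quantile and profile]
For a given method, let $Q(p,\sigma,\delta)$ be the smallest $\eps$ such that, on every problem satisfying (\ref{raw}), the error exceeds $\eps$ with probability at most $\delta$.
The profile of the method is
\[
\rho(p,\delta)=\sup_{\sigma>0}Q(p,\sigma,\delta)/\sigma .
\]
\end{defn}

Even a method designed for one triple $(p,\sigma,\delta)$ obeys the standard bound
\begin{equation}\label{minimax}
Q(p,\sigma,\delta)\ge\frac{\sigma}{16}\min\Big\{1,\frac{\ln(1/\delta)}{T}\Big\}^{q},\qquad \delta\le\tfrac14 .
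\end{equation}
We include its proof in Appendix \ref{app-lower}.

\section{Growth Clipping}
Meta-Regularization \cite{xie} is built on the problem
\begin{equation}\label{maxmin}
\max_{\alpha\in\gA_t}\min_{x}\ \langle g_t,x-x_t\rangle+\frac{1}{2\alpha}\|x-x_t\|^2-\frac{1}{2\alpha_t}\varphi\Big(\frac{\alpha_t}{\alpha}\Big).
\end{equation}
Growth clipping is the choice $\gA_t=[1/B_t,\infty)$ for a cap $B_t\ge\beta_t$.

\subsection{Update Rules}
The alternating rule of \cite{xie} freezes $x$ at $x_t-\alpha_tg_t$ and maximizes over $\alpha$.
In the variable $b=1/\alpha$, it maximizes the concave function $b\|g_t\|^2/\beta_t^2-\beta_t\varphi(b/\beta_t)$.
Define the \emph{proposal}
\[
\Prop(\beta,a)=\beta\,\sup\{z\ge1:\varphi'(z)\le a^2/\beta^2\}\in[\beta,\infty],\qquad \Prop(0,a)=\infty .
\]
The update with cap $B_t$ is then $\beta_{t+1}=\min\{\Prop(\beta_t,\|g_t\|),B_t\}$.
The choice $\varphi'(z)=z^2-1$ gives the AdaGrad proposal $\sqrt{\beta^2+a^2}$, and $\varphi'(z)=z-1$ gives the WNGrad proposal $\beta+a^2/\beta$.

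We follow this update by the projected step
\begin{equation}\label{step}
x_{t+1}\in\argmin_{x\in\gX}\ \langle g_t,x\rangle+\frac{\beta_{t+1}}{2}\|x-x_t\|^2 .
\end{equation}
If $\beta_{t+1}=0$, we take the minimizer nearest to $x_t$.

\subsection{Diagonal Growth Clipping}
On the box $[0,1]^d$, the diagonal version keeps one learning rate and one cap for each coordinate.
The step separates, so this amounts to running $d$ copies of the scalar algorithm on $[0,1]$, with copy $j$ receiving $g_{t,j}$.

\section{Algorithm Design and Analysis}
We give two choices of the cap, analyze them, and compare them with arbitrary methods.
Complete proofs are in the appendix.

\subsection{Algorithms for Two Clipping Rules}
Algorithm \ref{algo-ratio} bounds the ratio of consecutive learning rates.
The value used in \cite{xie} is $\kappa=2$.

\begin{algorithm}[ht]
\caption{Projected GD with Meta-Regularization and ratio clipping}\label{algo-ratio}
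\begin{algorithmic}[1]
\REQUIRE $\beta_0>0$, $\kappa\in(1,2]$, $x_0\in\gX$
\FOR{$t=0,1,\ldots$}
\STATE Receive $g_t$ at $x_t$;
\STATE Set $\beta_{t+1}=\min\{\Prop(\beta_t,\|g_t\|),\ \kappa\beta_t\}$;
\STATE Compute $x_{t+1}$ from (\ref{step});
\ENDFOR
\end{algorithmic}
\end{algorithm}

A fixed ratio slows the learning rate down even after many large gradients have shown that it should fall.
Our second rule permits a large drop as soon as enough gradients support it.
A \emph{rank function} is a nondecreasing map $n:[0,\infty)\to\{1,2,\ldots\}$ with $n(2s)\le2n(s)$.
Given such a function, put
\begin{equation}\label{rank}
m_t=\sup\big\{s>0:\ \text{at least $2n(s)-1$ of }\|g_0\|,\ldots,\|g_t\|\text{ are}\ge s\big\},\qquad\sup\emptyset=0 .
\end{equation}
The main case is a constant rank $n$.
Then $m_t$ is the $(2n-1)$-th largest gradient norm so far, which a heap maintains in $O(\ln 2n)$ time per step.
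In this case the iterates of Algorithm \ref{algo-rank} do not change when all gradients are rescaled.

\begin{algorithm}[ht]
\caption{Projected GD with Meta-Regularization and rank clipping}\label{algo-rank}
\begin{algorithmic}[1]
\REQUIRE rank function $n(\cdot)$, $x_0\in\gX$; start from $\beta_0=0$
\FOR{$t=0,1,\ldots$}
\STATE Receive $g_t$ at $x_t$, compute $m_t$ from (\ref{rank}), and put $n_t=n(\beta_t)$;
\STATE Set $\beta_{t+1}=\min\{\Prop(\beta_t,\|g_t\|/\sqrt{n_t}),\ \beta_t+m_t/n_t\}$;
\STATE Compute $x_{t+1}$ from (\ref{step});
\ENDFOR
\end{algorithmic}
\end{algorithm}

The division by $\sqrt{n_t}$ corresponds to using the regularizer $n_t\varphi$ in (\ref{maxmin}).

\subsection{Log-Normal Tail Bounds}
Algorithm \ref{algo-ratio} does not depend on $\delta$, so the next bound describes its whole tail.

\begin{thm}\label{thm-ratio}
Assume (\ref{raw}) and let $\delta\in(0,1)$.
Put $c=\ln\kappa$, $k=\ln(30/\delta)$, $S=\sigma T^{1/p}$ and $b=\beta_0+S/\sqrt{\gamma c}$.
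With probability at least $1-\delta$, Algorithm \ref{algo-ratio} satisfies
\[
R(T)\le C\left[\,k\,b\,\exp\sqrt{2ck/p}\;+\;S\Big(\frac{\ln(b/\beta_0)}{c}\Big)^{q}\right].
\]
\end{thm}

For fixed $\kappa$, the dependence on $\delta$ is below every power of $1/\delta$.
An initial learning rate that is too large costs only a logarithm.
For $\kappa=e^{1/k}$, the dependence on $1/\delta$ is polylogarithmic.

The exponent has a simple source.
To raise $\beta_t$ from $S$ to $\kappa^NS$ takes $N$ large gradients, and the $j$-th must have size about $\kappa^jS$.
This has probability about $\prod_{j<N}\kappa^{-pj}\approx e^{-pcN^2/2}$.
The next theorem shows that this count is exact.

\begin{thm}\label{thm-sharp}
Fix $\varphi$, $\kappa$, $p$ and $\sigma$, and run Algorithm \ref{algo-ratio} on $\gX=[0,1]$ for $T$ steps from $\beta_0=\sigma T^{1/p}$.
As $\delta\to0$,
\[
\sup_{T\ge1}\frac{Q(p,\sigma,\delta)}{\sigma T^{-q}}=\exp\Big((1+o(1))\sqrt{\tfrac2p\,\ln\kappa\,\ln\tfrac1\delta}\Big).
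\]
\end{thm}

\begin{remark}\label{rem-exact}
A bounded domain can supply the clipping by itself.
Suppose $\varphi$ is strictly convex and $\varphi'(\kappa)=1$ for some $\kappa\le2$; for the $\chi^2$ divergence, $\kappa=3/2$.
Then Theorem \ref{thm-ratio} also holds for the exact solution of (\ref{maxmin}) with $x$ restricted to $\gX$ and $\gA_t=(0,\infty)$ (see Appendix \ref{app-ratio}).
\end{remark}

\subsection{Regret Bounds for Rank Clipping}
Write $H=\big(\sum_{t<T}\|h_t\|^2\big)^{1/2}$.

\begin{thm}\label{thm-rank}
Assume (\ref{central}).
Let $\delta\in(0,1)$, and let $s>0$ satisfy $s\ge\tau\,(T/n(s))^{1/p}\,\delta^{-1/(p\,n(s))}$.
For each fixed $u\in\gX$, with probability at least $1-\delta$, Algorithm \ref{algo-rank} satisfies
\[
\widetilde R(T,u)\le C\,\bar s\,n(\bar s),\qquad\bar s=s+H/\sqrt{n(s)} .
\]
In particular, for a constant rank $n$, with probability at least $1-\delta$,
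\begin{equation}\label{const-rank}
\widetilde R(T,u)\le C\Big(\sqrt n\,H+\tau\,T^{1/p}n^{q}\,\delta^{-1/(pn)}\Big).
\end{equation}
\end{thm}

The proof sets aside fewer than $n(s)$ rounds with large noise.
These rounds cannot raise $m_t$ or $\beta_t$ above $C\bar s$, and because of the projection each of them costs at most $C\bar s$.
If a confidence level is prescribed, we choose the rank accordingly.

\begin{cor}\label{cor-minimax}
Let $\delta\le1/4$ and use the constant rank $n=\lceil\ln(1/\delta)\rceil$.
In the stochastic setting, assume (\ref{central}) and $\|h_t\|^2\le G^2+2L(F(x_t)-F^*)$ for all $t$.
With probability at least $1-\delta$, the error of Algorithm \ref{algo-rank} is at most
\[
C\left[\frac{Ln}{T}+G\sqrt{\frac nT}+\tau\Big(\frac nT\Big)^{q}\right].
\]
Under (\ref{raw}), it is at most $C\sigma\min\{1,\ln(1/\delta)/T\}^q$ with the same probability, which matches (\ref{minimax}).
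\end{cor}

The gradient condition holds with $L=0$ if the subgradients are bounded by $G$.
It holds with $G=0$ if $F$ is $L$-smooth on $\sR^d$ and has a global minimizer in $\gX$.
The algorithm is given none of $L,G,\tau,p,T$.

\begin{cor}\label{cor-diag}
Let $\delta$ and $n$ be as above, and run the diagonal version of Algorithm \ref{algo-rank} on $[0,1]^d$.
Suppose that $\E_t|\xi_{t,j}|^{p_j}\le\tau_j^{p_j}$ with $p_j\in(1,2]$ and $\tau_j>0$.
With probability at least $1-\delta$,
\[
R(T)\le C\sum_{j=1}^d\Big(\sqrt n\,\|h_{0:T-1,j}\|+\tau_j\,T^{1/p_j}\,n^{1-1/p_j}\Big).
\]
\end{cor}

The coordinates may be dependent and may have different unknown tail indices.
The bound contains $\ln(1/\delta)$ where a union bound would give $\ln(d/\delta)$.

\subsection{Optimality}
\subsubsection{Accuracy against Confidence}
A rank function prescribes a curve of noise levels and errors,
\[
\sigma_s=s\Big(\frac{n(s)}{T}\Big)^{1/p},\qquad\eps_s=\frac{s\,n(s)}{T}=\sigma_s\Big(\frac{n(s)}{T}\Big)^{q},\qquad s>0 .
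\]
Algorithm \ref{algo-rank} follows this curve at constant confidence, and its confidence improves at a definite rate when the noise is smaller.

\begin{thm}\label{thm-upper}
For all $p$, all $s>0$ and all $\sigma\le\sigma_s$, Algorithm \ref{algo-rank} satisfies
\[
Q\Big(p,\ \sigma,\ \tfrac14(\sigma/\sigma_s)^{p\,n(s)}\Big)\le C\eps_s .
\]
\end{thm}

\begin{thm}\label{thm-lower}
Let $s>0$ and $1\le\nu\le T$, and put $\eps=s\nu/T$ and $\bar\sigma_p=s(\nu/T)^{1/p}$.
Suppose that a method satisfies $Q(p',\bar\sigma_{p'},1/4)\le\eps/8$ for some $p'\in(1,2]$.
Then, for all $p$ and all $\sigma$ with $\eps\le\sigma\le\bar\sigma_p/8$,
\[
Q\Big(p,\ \sigma,\ (\sigma/\bar\sigma_p)^{3p\nu}\Big)\ge\eps/16 .
\]
\end{thm}

To compare the two theorems, take $\nu=n(s)$.
A method that follows the curve $(\sigma_s,\eps_s/8)$ at constant confidence has error quantile at least $\eps_s/16$ at failure probability $(\sigma/\sigma_s)^{3pn(s)}$.
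Algorithm \ref{algo-rank} with rank function $3n(\cdot)$ has error quantile at most $C\eps_s$ at that same probability, for all $s$ and $\sigma$ at once.
The restriction $\eps\le\sigma$ excludes only a trivial range, since an error of $\sigma$ is always attainable.

\subsubsection{The Frontier for an Unknown Noise Level}
For an integer $n\ge1$, define
\[
r_n(p,\delta)=\min\Big\{1,\ \Big(\frac nT\Big)^{1-1/p}\delta^{-1/(pn)}\Big\}.
\]

\begin{thm}\label{thm-frontier}
Fix $\gX$ and $T$.
\begin{enumerate}
\item[(a)] Algorithm \ref{algo-rank} with constant rank $n$ has $\rho(p,\delta)\le C\,r_n(p,\delta)$ for all $p\in(1,2]$ and $\delta\in(0,1)$.
\item[(b)] For every method there is an integer $n\ge1$ such that $\rho(p,\delta)\ge r_n(p,\delta)/256$ for all $p\in(1,2]$ and $\delta\le1/4$.
\end{enumerate}
\end{thm}

Thus any method can be replaced by projected gradient descent with a clipped learning rate.
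The replacement loses at most a constant factor in the profile, for all tail indices and all $\delta\le1/4$ together.

By (b), a method that is within a constant of the minimax rate at confidence $3/4$ for every $\sigma$ must have a polynomial tail.
Ratio clipping avoids this by paying a logarithm of $\sigma$.
Indeed, by Theorem \ref{thm-ratio} it satisfies the hypothesis below with $\sigma_0=\beta_0T^{-1/p}$ and with $A$ depending only on $\varphi,\kappa,p$.
At that price, its log-normal tail has the best possible order.

\begin{cor}\label{cor-lognormal}
Fix $p$, $\sigma_0>0$ and $A\ge1$.
Suppose that a method satisfies
\[
Q(p,\sigma,1/4)\le\sigma\Big(\frac{A\ln(e\sigma/\sigma_0)}{T}\Big)^q\quad\text{for all }\sigma\ge\sigma_0 .
\]
Put $K=8^{1/q}A$ and $y=\sqrt{\ln(1/\delta)/(8K)}$.
If $y\ge3$ and $T\ge K(1+y)e^{y/q}$, then $Q(p,\sigma_0,\delta)\ge\sigma_0T^{-q}e^{y}/16$.
\end{cor}

\appendix
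\section{Basic Lemmas}
All sums over $t$ run over $\{0,\ldots,T-1\}$.
We write $v_t=\|x_{t+1}-x_t\|\le1$.

\begin{lemma}\label{lemma-proposal}
Let $\beta>0$, $a\ge0$ and $b=\Prop(\beta,a)$.
\begin{enumerate}
\item[(i)] If $b<\infty$, then $\varphi'(b/\beta)=a^2/\beta^2$ and $a^2\le l\,b(b-\beta)$.
\item[(ii)] If $a^2<\gamma\beta^2$, then $b-\beta\le a^2/(\gamma\beta)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The function $\varphi'$ is continuous and nondecreasing, which gives the equality in (i).
The inequality follows from $\varphi'(z)\le lz(z-1)$.
In (ii) we have $\varphi'(2)\ge\gamma>a^2/\beta^2$.
Hence $b<2\beta$, and $\gamma(b/\beta-1)\le\varphi'(b/\beta)=a^2/\beta^2$.
\end{proof}

The next lemma shows that, because of the projection, any round can be removed from the regret at a cost of $\beta_T/2$.

\begin{lemma}\label{lemma-path}
Suppose that $0\le\beta_1\le\cdots\le\beta_T$ and that (\ref{step}) holds.
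For every $u\in\gX$ and every set $O$ of rounds,
\[
\sum_{t\notin O}\langle g_t,x_t-u\rangle\le\frac{|O|+1}{2}\,\beta_T+\sum_{t\notin O}e_t,\qquad e_t=\|g_t\|v_t-\frac{\beta_{t+1}}{2}v_t^2 .
\]
\end{lemma}
\begin{proof}
Let $d_t=\|x_t-u\|\le1$ and $\Delta_t=\frac12\beta_{t+1}(d_t^2-d_{t+1}^2)$.
Optimality in (\ref{step}) gives
\[
\langle g_t,x_{t+1}-u\rangle\le\beta_{t+1}\langle x_{t+1}-x_t,u-x_{t+1}\rangle=\Delta_t-\tfrac12\beta_{t+1}v_t^2 .
\]
Hence $\langle g_t,x_t-u\rangle\le\Delta_t+e_t$.
Summation by parts gives
\[
2\sum_t\Delta_t\le\beta_1d_0^2+\sum_{t\ge1}(\beta_{t+1}-\beta_t)d_t^2\le\beta_T .
\]
Finally, $-\Delta_t\le\beta_T/2$ for each $t\in O$.
\end{proof}

\begin{lemma}\label{lemma-noise}
Assume (\ref{central}).
Fix $u\in\gX$, an integer $n\ge1$ and $\delta\in(0,1)$.
Put $\Lambda=6\tau(T/n)^{1/p}\delta^{-1/(pn)}$ and $O=\{t:\|\xi_t\|>\Lambda\}$.
With probability at least $1-\delta$,
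\[
|O|<n,\qquad\sum_{t\notin O}\|\xi_t\|^p\le n\Lambda^p,\qquad\sum_{t\notin O}\|\xi_t\|^2\le n\Lambda^2,
\]
and
\begin{equation}\label{split}
\widetilde R(T,u)\le\sum_{t\notin O}\langle g_t,x_t-u\rangle+n\Lambda+\sum_{t\in O}\|h_t\| .
\end{equation}
\end{lemma}
\begin{proof}
We use Bennett's method \cite{bennett}.
Let $\lambda=T\tau^p/\Lambda^p=n6^{-p}\delta^{1/n}$, and define
\[
Y_t=\min\{1,\|\xi_t\|/\Lambda\}^p\in[0,1],\qquad Z_t=\mathbf 1_{t\notin O}\,\langle\xi_t,u-x_t\rangle/\Lambda\in[-1,1].
\]
Then $\E_tY_t\le\lambda/T$.
Since $\E_t\xi_t=0$ and $1<p\le2$,
\[
\E_tZ_t\le\E_t\big[\mathbf 1_{t\in O}(\|\xi_t\|/\Lambda)^p\big],\qquad\E_tZ_t^2\le\E_t\big[\mathbf 1_{t\notin O}(\|\xi_t\|/\Lambda)^p\big].
\]
For $\theta\ge0$ we have $e^{\theta Y_t}\le1+e^\theta Y_t$ and $e^{\theta Z_t}\le1+\theta Z_t+(e^\theta-1-\theta)Z_t^2$.
So both $\E_te^{\theta Y_t}$ and $\E_te^{\theta Z_t}$ are at most $1+e^\theta\lambda/T$.
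Take $e^\theta=n/\lambda$.
By Markov's inequality, each of $\sum_tY_t$ and $\sum_tZ_t$ reaches $n$ with probability at most
\[
\exp(e^\theta\lambda-\theta n)=(e\lambda/n)^n\le\delta/2 .
\]
The event $\sum_tY_t<n$ gives the first two claims, and the second implies the third.
The event $\sum_tZ_t<n$ gives (\ref{split}), on writing $h_t=g_t-\xi_t$ for $t\notin O$.
\end{proof}

\section{Tails of Ratio Clipping}\label{app-ratio}
Apart from (\ref{step}), the proof of Theorem \ref{thm-ratio} uses only the following property of the algorithm.

\begin{lemma}\label{lemma-sandwich}
Algorithm \ref{algo-ratio} and the exact rule of Remark \ref{rem-exact} both satisfy
\begin{equation}\label{sandwich}
\frac{c\,v_t^2}{4l+1}\le\ln\frac{\beta_{t+1}}{\beta_t}\le\min\Big\{c,\ \frac{\|g_t\|^2}{\gamma\beta_t^2}\Big\}.
\end{equation}
\end{lemma}
\begin{proof}
Let $z=\beta_{t+1}/\beta_t$.
Since projection is nonexpansive, $v_t\le\|g_t\|/\beta_t$ whenever $z\ge1$.
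We claim that $z\in[1,\kappa]$, that $\varphi'(z)\le\|g_t\|^2/\beta_t^2$, and that either $z=\kappa$ or $\varphi'(z)\ge v_t^2$.
For Algorithm \ref{algo-ratio}, this follows from the definition of $\Prop$ and Lemma \ref{lemma-proposal}(i).

For the exact rule, the inner minimum in (\ref{maxmin}) is strictly concave in $b=1/\alpha$.
By Danskin's theorem its derivative is $\frac12\big(\|x(b)-x_t\|^2-\varphi'(b/\beta_t)\big)$, where $x(b)$ is the minimizer.
This is nonnegative at $\beta_t$ and nonpositive at $\kappa\beta_t$.
So $z\in[1,\kappa]$ and $\varphi'(z)=v_t^2$, and the claim holds again.

The upper bound now follows from $\gamma\ln z\le\gamma(z-1)\le\varphi'(z)$.
For the lower bound, if $z=\kappa$ then $cv_t^2\le\ln z$.
Otherwise $v_t^2\le lz(z-1)\le lz^2\ln z\le4l\ln z$, and $c<1$.
\end{proof}

\begin{lemma}\label{lemma-beta}
In the setting of Theorem \ref{thm-ratio}, $\Pr(\beta_T>be^y)\le15\exp(-py^2/(2c))$ for all $y\ge0$.
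\end{lemma}
\begin{proof}
Let $y_t=(\ln(\beta_t/b))_+$ and $W_t=\max\{2,\exp(py_t^2/(2c))\}$, so that $W_0=2$.
If $\beta_t<b$, then $y_{t+1}\le c$.
Since $e^{pc/2}\le\kappa\le2$, we get $W_{t+1}=W_t=2$.

Suppose now that $\beta_t\ge b$, and put $\omega_t=\min\{1,\|g_t\|/(\sqrt{\gamma c}\,\beta_t)\}^p$.
By (\ref{sandwich}), $0\le y_{t+1}-y_t\le c\,\omega_t$.
By (\ref{raw}) and the definition of $b$, $\E_t\omega_t\le(b/\beta_t)^p/T=e^{-py_t}/T$.
Since $\omega_t\in[0,1]$, convexity of the exponential gives
\[
W_{t+1}\le W_t\,e^{\omega_t(py_t+c)}\le W_t\big(1+2e^{py_t}\omega_t\big).
\]
In both cases, $\E_tW_{t+1}\le(1+2/T)W_t$.
Hence $\E W_T\le2e^2<15$, and Markov's inequality completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm-ratio}}]
Put $y=\sqrt{2ck/p}$ and $n=\lceil k\rceil$.
By Lemma \ref{lemma-beta}, $\beta_T\le be^y$ except with probability $\delta/2$.
Apply Lemma \ref{lemma-noise} with $\tau=2\sigma$, failure probability $\delta/2$, and $u$ as in (\ref{regret}).
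Then $\Lambda\le12eSn^{-1/p}\le33Sn^{-1/p}$.
We work on the intersection of the two events.

By Minkowski's inequality, $(\sum_{t\notin O}\|g_t\|^p)^{1/p}\le S+\Lambda n^{1/p}\le34S$.
Since $v_t\le1$ and $1/q\ge2$, H\"older's inequality and (\ref{sandwich}) give
\[
\sum_{t\notin O}e_t\le34S\Big(\sum_tv_t^2\Big)^q\le34S\Big(\frac{(4l+1)(\ln(b/\beta_0)+y)}{c}\Big)^q .
\]
Combining this with (\ref{split}) and Lemma \ref{lemma-path},
\[
R(T)\le\frac n2\,be^y+CS\Big(\frac{\ln(b/\beta_0)}{c}\Big)^q+CS\Big(\frac yc\Big)^q+34nS .
\]
We have $1\le y/c\le\sqrt{2k/c}$ and $S\le\sqrt{\gamma c}\,b$.
So the last two terms are at most $Ckb$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm-sharp}}]
The upper bound is Theorem \ref{thm-ratio} with $\beta_0=S$.
For the lower bound, rescale the gradients and $\beta_0$ together so that $\beta_0=1$.
Then $\sigma^p=1/T$ and $\sigma T^{-q}=1/T$.

Let $a=\max\{2,\sqrt{\varphi'(\kappa)}\}$.
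A gradient $g_t\le-a\beta_t$ gives $\beta_{t+1}=\kappa\beta_t$ and $x_{t+1}=1$.
Fix an integer $N\ge2$, and for $j=0,\ldots,N-1$ put
\[
M_j=2a\kappa^j,\qquad\pi_j=\frac{1}{4NTM_j^p},\qquad w=\frac{\kappa^N}{T}.
\]
Since $p>1$, we can take $T\ge2N$ so large that $w^p\le1/(2T)$ and $Tw^2/\gamma\le\ln2$.
Let the gradients be independent, equal to $-M_j$ with probability $\pi_j$ and to $w$ otherwise.
Both $\sum_j\pi_j$ and $\sum_j\pi_jM_j$ are at most $\sum_j\pi_jM_j^p=1/(4T)$.
Hence (\ref{raw}) holds, and the mean $\mu$ of the gradients is at least $w/2$.
The objective is $F(x)=\mu x$.

Choose $N$ consecutive blocks of length $\lfloor T/(2N)\rfloor\ge T/(4N)$, starting at time $0$.
Let $E$ be the event that block $j$ contains exactly one gradient equal to $-M_j$ for each $j$, and that all other gradients equal $w$.
Then
\[
\Pr(E)\ge\Big(1-\frac1{4T}\Big)^T\prod_{j<N}\frac{T\pi_j}{4N}\ge\exp\Big(-\frac{pcN^2}{2}-O(N\ln N)\Big),
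\]
with an implied constant that does not depend on $T$.

By (\ref{sandwich}), the rounds with gradient $w$ multiply $\beta_t$ by at most $2$ in total.
On $E$, induction on $j$ therefore shows that $\beta_t\in[\kappa^j,2\kappa^j]$ when $-M_j$ arrives, and that this round multiplies $\beta_t$ by exactly $\kappa$.
After the last such round, the iterate is $1$ and $\beta_t\ge\kappa^N$.
Each later step moves the iterate by at most $1/T$, so at least $T/2$ of the iterates $x_0,\ldots,x_{T-1}$ are at least $1/2$.
The error on $E$ is thus at least $\mu/4\ge\kappa^N/(8T)$.

Finally, fix $\eta\in(0,1)$ and take $N=\lfloor(1-\eta)\sqrt{2\ln(1/\delta)/(pc)}\rfloor$.
For small $\delta$ we have $\Pr(E)>\delta$, so the supremum in the theorem is at least $e^{cN}/8$.
Letting $\eta\to0$ gives the claim.
\end{proof}

\section{Regrets of Rank Clipping}\label{app-rank}
A rank function satisfies $n(Ks)\le2Kn(s)$ for all $K\ge1$.
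We first prove a deterministic bound.

\begin{lemma}\label{lemma-robust}
Run Algorithm \ref{algo-rank} on any sequence of vectors $g_t$.
Let $M>0$, and let $O$ be a set of rounds with $|O|<n(M)$ and $\sum_{t\notin O}\|g_t\|^2\le n(M)M^2$.
Then, for every $u\in\gX$,
\[
\sum_{t\notin O}\langle g_t,x_t-u\rangle\le C\,M\,n(M).
\]
\end{lemma}
\begin{proof}
Write $n=n(M)$ and $K=\max\{1,\gamma^{-1/2}\}$.

\emph{Step 1: $m_t\le M$.}
Suppose that some $s>M$ belongs to the set in (\ref{rank}).
Then at least $2n(s)-1-|O|\ge n$ rounds outside $O$ have $\|g_i\|>M$, contrary to the hypothesis.

\emph{Step 2: $\beta_T\le4KM$.}
By Step 1, every increment of $\beta_t$ is at most $M$.
So the first value above $KM$, if there is one, is at most $(K+1)M$.
In every round with $\beta_t>KM$ we have $n_t\ge n$.
If such a round lies in $O$, its increment is at most $M/n$, and these increments sum to at most $M$.
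If it lies outside $O$, then $\|g_t\|^2/n_t\le M^2<\gamma\beta_t^2$, and Lemma \ref{lemma-proposal}(ii) gives
\[
\beta_{t+1}-\beta_t\le\frac{\|g_t\|^2}{\gamma n\beta_t}\le\frac{K\|g_t\|^2}{nM}.
\]
These increments sum to at most $KM$.
Hence $\beta_T\le(2K+2)M\le4KM$, and so $n_t\le8Kn$ for all $t$.

\emph{Step 3: the cost of one round.}
The term $e_t$ of Lemma \ref{lemma-path} is at most $\|g_t\|$.
When $\beta_{t+1}>0$, it is also at most $\|g_t\|^2/(2\beta_{t+1})$.
If $\beta_{t+1}$ equals the proposal, then $\beta_t>0$, and Lemma \ref{lemma-proposal}(i) gives $e_t\le\frac l2n_t(\beta_{t+1}-\beta_t)$.
Otherwise $m_t=n_t(\beta_{t+1}-\beta_t)$, and we use $e_t\le m_t+(\|g_t\|-m_t)_+$.
In both cases,
\[
e_t\le(1+l)\,n_t(\beta_{t+1}-\beta_t)+(\|g_t\|-m_t)_+ .
\]

\emph{Step 4: the excess over $m_t$.}
Fix $s>0$.
From the $(2n(s)-1)$-th round with $\|g_t\|\ge s$ onward, we have $m_t\ge s$.
So fewer than $2n(s)$ rounds satisfy $m_t<s\le\|g_t\|$.
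Also, at most $nM^2/s^2$ rounds outside $O$ satisfy $\|g_t\|\ge s$.
Therefore
\[
\sum_{t\notin O}(\|g_t\|-m_t)_+=\int_0^\infty\#\{t\notin O:m_t<s\le\|g_t\|\}\,ds\le\int_0^M2n\,ds+\int_M^\infty\frac{nM^2}{s^2}\,ds=3nM .
\]
Lemma \ref{lemma-path} now bounds the sum in the statement by $\big(2K+32(1+l)K^2+3\big)nM$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm-rank}}]
Apply Lemma \ref{lemma-noise} with $n=n(s)$, so that $\Lambda\le6s$.
On its event, $|O|<n$ and
\[
\Big(\sum_{t\notin O}\|g_t\|^2\Big)^{1/2}\le H+\sqrt n\,\Lambda\le6\sqrt n\,\bar s .
\]
Since $n(6\bar s)\ge n$, Lemma \ref{lemma-robust} applies with $M=6\bar s$.
By the Cauchy--Schwarz inequality, $\sum_{t\in O}\|h_t\|\le\sqrt nH$.
So (\ref{split}) gives
\[
\widetilde R(T,u)\le C\bar s\,n(6\bar s)+6ns+\sqrt nH\le C\bar s\,n(\bar s).
\]
For a constant rank, take $s=\tau(T/n)^{1/p}\delta^{-1/(pn)}$ to obtain (\ref{const-rank}).
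\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor-minimax}}]
We use the standard self-bounding argument, as in \cite{levy}.
We have $\delta^{-1/(pn)}\le e$ and $H^2\le G^2T+2LR(T)$.
So (\ref{const-rank}) gives
\[
R(T)\le C\big(G\sqrt{nT}+\sqrt{nLR(T)}+\tau T^{1/p}n^q\big).
\]
The inequality $C\sqrt{nLR(T)}\le\frac12R(T)+\frac12C^2nL$ yields the first claim.
Under (\ref{raw}), take $G=\sigma$, $L=0$ and $\tau=2\sigma$.
If $n\le T$, then $\sqrt{n/T}\le(n/T)^q$.
If $n>T$, use the fact that the error is at most $\sigma$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor-diag}}]
With $u$ as in (\ref{regret}), put
\[
R_j=\sum_th_{t,j}(x_{t,j}-u_j),\qquad H_j=\|h_{0:T-1,j}\|,\qquad w_j=\tau_jT^{1/p_j}n^{1-1/p_j}.
\]
The proof of (\ref{const-rank}) does not use the functions $f_t$, so it applies to each coordinate, at every confidence level.
With $C$ as in (\ref{const-rank}), the variable $U_j=(R_j/C-\sqrt nH_j)_+/w_j$ therefore satisfies $\Pr(U_j>z)\le z^{-p_jn}\le z^{-n}$ for $z>1$.
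Integrating gives $\E U_j^{n/2}\le2$.

Let $U=\sum_jw_jU_j/\sum_jw_j$.
Since $n\ge2$, Jensen's inequality gives $\E U^{n/2}\le2$.
Hence $\Pr(U>2e^2)\le e^{-n}\le\delta$.
The claim follows from $R(T)\le\sum_jR_j\le C\sum_j(\sqrt nH_j+w_jU_j)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm-upper}}]
Let $n=n(s)$.
If $n\ge T$, then $\eps_s\ge\sigma_s\ge\sigma$, and there is nothing to prove.
Otherwise $H\le\sigma_s\sqrt T\le s\sqrt n$.
Put $\delta=\frac14(\sigma/\sigma_s)^{pn}$ and $\tau=2\sigma$.
Then
\[
\tau(T/n)^{1/p}\delta^{-1/(pn)}=2\cdot4^{1/(pn)}s\le8s .
\]
For this fixed $\delta$, the left side does not increase when $n$ is replaced by $n(8s)$.
So Theorem \ref{thm-rank} applies at the level $8s$, with $\bar s\le9s$.
It gives $R(T)/T\le Csn/T$ with probability at least $1-\delta$.
\end{proof}

\section{Lower Bounds}\label{app-lower}
Choose $a,a'\in\gX$ at distance $1$.
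The map $x\mapsto\langle a'-a,x-a\rangle$ sends $\gX$ onto $[0,1]$.
We use only linear objectives and gradients parallel to $a'-a$, so we may assume $\gX=[0,1]$.

For $s>0$ and $0<\nu\le T$, let $\eps=s\nu/T$ and $\bar\sigma_p=s(\nu/T)^{1/p}\ge\eps$.
For $\theta\in[0,1]$, let $P_\theta$ be the problem with independent gradients
\[
g_t=\begin{cases}s/2&\text{with probability }\theta\nu/T,\\-\eps/4&\text{otherwise,}\end{cases}
\]
and with objective $F(x)=x\,\E g_t$.
The gradients do not depend on the queries, so the output $\hat x$ of any method is a randomized function of $g_0,\ldots,g_{T-1}$.
For every $p$,
\begin{equation}\label{moment}
(\E|g_t|^p)^{1/p}\le\theta^{1/p}\bar\sigma_p/2+\eps/4\le\bar\sigma_p .
\end{equation}
The mean gradient is $\theta\eps/2-(1-\theta\nu/T)\eps/4$.
It is at least $\eps/4$ for $\theta=1$, at most $-\eps/8$ for $\theta\le1/8$, and equal to $-\eps/4$ for $\theta=0$.
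Writing $E=\{\hat x\le1/2\}$, we conclude that the error is
\begin{itemize}
\item greater than $\eps/8$ on $E^c$ under $P_1$;
\item at least $\eps/16$ on $E$ under $P_\theta$, if $\theta\le1/8$;
\item at least $\eps/8$ on $E$ under $P_0$.
\end{itemize}

\begin{proof}[\textbf{Proof of (\ref{minimax})}]
Take $\nu=\frac14\min\{T,\ln(1/\delta)\}$, and choose $s$ so that $\bar\sigma_p=\sigma$.
Either $P_0(E)>1/4\ge\delta$, or
\[
P_1(E^c)\ge(1-\nu/T)^TP_0(E^c)\ge\tfrac34e^{-2\nu}\ge\tfrac34\sqrt\delta>\delta .
\]
In both cases $Q(p,\sigma,\delta)\ge\eps/8=\sigma(\nu/T)^q/8$.
The bound follows because $4^{-q}\ge1/2$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm-lower}}]
By (\ref{moment}) with exponent $p'$ and the hypothesis, $P_1(E)\ge3/4$.
Let $N$ be the number of gradients equal to $s/2$.
Under $P_1$ it has mean $\nu$, so Markov's inequality gives $P_1(E\cap\{N\le2\nu\})\ge1/4$.

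Put $\theta=(\sigma/\bar\sigma_p)^p\le1/8$.
A sequence with $N$ gradients equal to $s/2$ has probability $(\theta\nu/T)^N(1-\theta\nu/T)^{T-N}$ under $P_\theta$.
This is at least $\theta^N$ times its probability under $P_1$.
Since $\nu\ge1$, we obtain
\[
P_\theta(E)\ge\tfrac14\theta^{2\nu}>\theta^{3\nu}=(\sigma/\bar\sigma_p)^{3p\nu}.
\]
By (\ref{moment}), $(\E|g_t|^p)^{1/p}\le\sigma/2+\eps/4\le\sigma$ under $P_\theta$.
So $P_\theta$ satisfies (\ref{raw}), and its error on $E$ is at least $\eps/16$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm-frontier}}]
(a) Apply Theorem \ref{thm-upper} with $s$ chosen so that $\sigma_s=\sigma\delta^{-1/(pn)}$, and recall that the error is at most $\sigma$.

(b) Call an integer $\nu\in\{1,\ldots,T\}$ \emph{sufficient} if $\rho(p',1/4)\le\frac18(\nu/T)^{1-1/p'}$ for some $p'\in(1,2]$.
If none is sufficient, then $\rho(p,\delta)\ge\rho(p,1/4)>1/8$ for all $p$ and all $\delta\le1/4$, and any $n$ will do.

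Otherwise, let $\nu$ be the least sufficient integer.
For all $p$ and all $\delta\le1/4$,
\begin{equation}\label{floor}
\rho(p,\delta)\ge\tfrac1{16}(\nu/T)^q .
\end{equation}
This follows from (\ref{minimax}) if $\nu=1$, and from the insufficiency of $\nu-1\ge\nu/2$ if $\nu\ge2$.

The hypothesis of Theorem \ref{thm-lower} holds with this $\nu$ and $s=1$.
Given $p$ and $\delta$, put $\sigma=\max\{\eps,\ \bar\sigma_p\delta^{1/(3p\nu)}\}$, so that $(\sigma/\bar\sigma_p)^{3p\nu}\ge\delta$.
If $\sigma\le\bar\sigma_p/8$, that theorem gives $\rho(p,\delta)\ge\eps/(16\sigma)$.
If $\sigma>\bar\sigma_p/8$, then $\eps/\sigma<8(\nu/T)^q\le128\rho(p,\delta)$ by (\ref{floor}).
In both cases,
\[
\rho(p,\delta)\ge\frac{\eps}{128\,\sigma}=\frac1{128}\min\Big\{1,\Big(\frac\nu T\Big)^q\delta^{-1/(3p\nu)}\Big\}\ge\frac{r_{3\nu}(p,\delta)}{256},
\]
because $3^q<2$.
The integer $n=3\nu$ depends on neither $p$ nor $\delta$.
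\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor-lognormal}}]
Let $\nu=K(1+y)\in[1,T]$, and choose $s$ so that $\bar\sigma_p=\sigma_0e^y$.
Then $\eps=\sigma_0e^y(\nu/T)^q$, and the hypothesis gives $Q(p,\bar\sigma_p,1/4)\le\eps/8$.
The conditions on $T$ and $y$ give $\eps\le\sigma_0\le\bar\sigma_p/8$.
Moreover $3p(1+y)\le8y$, so
\[
(\sigma_0/\bar\sigma_p)^{3p\nu}=e^{-3pKy(1+y)}\ge e^{-8Ky^2}=\delta .
\]
Theorem \ref{thm-lower} now gives $Q(p,\sigma_0,\delta)\ge\eps/16\ge\sigma_0T^{-q}e^y/16$.
\end{proof}

\end{document}
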